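# BEST AND SEQUENTIAL APPROXIMATION OF CONVEX SETS BY SECTIONS AND SHADOWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex body $K\subset\mathbb R^d$, known to lie between two given concentric balls, is to be recovered in Hausdorff distance from $n$ exactly observed $k$-dimensional sections or shadows. No smoothness is assumed. A sequential choice of the observations gives the error $O(n^{-1/(d-k)-1/(d-1)})$, and this exponent cannot be improved even if the choice is made with full knowledge of $K$. Observations fixed in advance cannot guarantee a better order than $n^{-1/(d-k)}$. For $k=d-1$, a single sequential design reaches accuracy $\varepsilon$ on every such body with at most $O(\log^2(1/\varepsilon))$ times as many observations as the best choice for that body. A uniform guarantee of this type, with some power of the logarithm, exists if and only if $k=d-1$ or $d\le3$.

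CONVEX SET; HAUSDORFF DISTANCE; SECTION; SHADOW; SEQUENTIAL DESIGN; ORACLE INEQUALITY; MACBEATH REGION

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 52A27; SECONDARY 52A22, 60D05, 62L05

## 1. Introduction

Fix integers $1\le k<d$ and a convex body $K\subset\mathbb R^d$. We consider two problems.

- I: How well can $K$ be approximated by the convex hull of $n$ of its $k$-dimensional sections?
- II: How well can $K$ be approximated by the intersection of the cylinders over $n$ of its $k$-dimensional shadows?

The flats that carry the sections or shadows may be chosen in advance, for instance at random. They may be chosen sequentially, each in the light of the earlier observations. Or they may be chosen with full knowledge of $K$, which is the problem of best approximation.

Dümbgen and Walther (1996) treated independent, uniformly distributed hyperplanes, with ultrasound pictures and the reconstruction problem of Small (1991) in mind. In both problems they obtained the almost sure Hausdorff error $O(\log n/n)$ for arbitrary $K$, and $O((\log n/n)^2)$ under curvature conditions. Their results leave open whether the slow general rate is inherent in sections and shadows, or is caused by the way these are sampled. The finer results of Glasauer and Schneider (1996), Bräker et al. (1998), Brunel (2019) and Prochno et al. (2024) concern random points and do not address this question.

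For $k=1$ the approximating sets are polytopes, and the best worst-case rate is $n^{-2/(d-1)}$; see Dudley (1974) and Bronshtein and Ivanov (1975). Sequential polytope approximation was studied by Rote (1992) and Kamenev (1992), among others. In the plane, Lindenbaum and Bruckstein (1994) gave a probing strategy that is within a logarithmic factor of the optimal one. For exact reconstruction see Dobkin et al. (1986) and Laurentini (1997). For $k\ge2$ and arbitrary $K$, we know of no earlier exponent beyond the values $1/(d-k)$ and $2/(d-1)$, which come from uniform sampling and from polytopes. For plane sections or shadows in $\mathbb R^3$, both equal one.

We show that the correct exponent, for best as well as for sequential approximation, is
$$\alpha:=\frac1{d-k}+\frac1{d-1}.$$
For bodies lying between two given concentric balls, the worst-case error is
$$\begin{cases}
\text{at least } c\,n^{-1/(d-k)} & \text{for flats chosen in advance,}\\
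\text{at most } C\,n^{-\alpha} & \text{for a suitable sequential choice,}\\
\text{at least } c\,n^{-\alpha}(\log n)^{-1/(d-1)} & \text{even for the best choice.}
\end{cases}$$
Thus the exponent for plane sections or shadows of a solid is $3/2$.

For hyperplanes we go beyond the worst case. One sequential design matches the best approximation of each individual body in the class, up to a factor $O(\log^2(1/\varepsilon))$ in the number of observations needed for accuracy $\varepsilon$. The same holds for lines in $\mathbb R^3$, with one more logarithm. In all other cases a uniform guarantee of this kind must lose a power of $1/\varepsilon$.

Section 2 contains the results for Problem I, and Section 3 transfers them to Problem II by polarity. The proofs are collected in Section 4.

## 2. Results for Problem I

We write $B(M,r)$ for the closed $r$-neighbourhood of a set or point $M$, $\Sigma$ for the unit sphere, and $d_H$ for Hausdorff distance. Let $\mathcal K=\mathcal K(\rho,R)$ be the class of compact convex sets $K$ with $B(0,\rho)\subset K\subset B(0,R)$. We assume $R\ge4d\rho>0$, so that the class has room for our examples. For upper bounds this is no restriction. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\rho,R$, and on the parameter $\gamma$ where it occurs.

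Let $\mathcal F$ be either the set of all $k$-dimensional affine subspaces ($k$-flats) or the set of all $k$-dimensional linear subspaces. All theorems hold for both choices. For a finite family $\mathcal L\subset\mathcal F$ put
$$K[\mathcal L]:=\operatorname{conv}\bigcup_{L\in\mathcal L}(K\cap L),\qquad \Delta(K,\mathcal L):=d_H(K,K[\mathcal L]),$$
with $\Delta=\infty$ if $K[\mathcal L]$ is empty. Best approximation is described by
$$\Delta_n(K):=\inf\{\Delta(K,\mathcal L):\#\mathcal L\le n\},\qquad N(K,\varepsilon):=\min\{\#\mathcal L:\Delta(K,\mathcal L)\le\varepsilon\}.$$

A *sequential design* is a deterministic rule that selects $L_{n+1}\in\mathcal F$ as a function of $K\cap L_1,\dots,K\cap L_n$. It may use $\rho$ and $R$. We write $\mathcal L_n:=\{L_1,\dots,L_n\}$. Sections are observed without error, and we count observations only, not computation.

**Theorem 1.** *There is a sequential design such that*
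$$\Delta(K,\mathcal L_n)\le Cn^{-\alpha}\qquad\forall K\in\mathcal K\quad\forall n\ge1.$$

**Theorem 2.** [a] *For each $n\ge2$ there is a $K\in\mathcal K$ with $\Delta_n(K)\ge cn^{-\alpha}(\log n)^{-1/(d-1)}$. For $k=1$ the logarithmic factor can be omitted.*

[b] *There is a single $K\in\mathcal K$ with $\Delta_n(K)\ge cn^{-\alpha}(\log n)^{-C}$ for all $n\ge2$.*

[c] *Let $\mathcal L$ be a fixed or random family of $n$ flats whose distribution does not depend on $K$. Then $\mathbf P\{\Delta(K,\mathcal L)\ge cn^{-1/(d-k)}\}\ge1/2$ for some $K\in\mathcal K$.*

The examples behind part [a] explain the two terms of $\alpha$. A body with somewhat more than $n$ evenly spread vertices has exterior angles of about $n^{-1/(d-1)}$. If the vertices are placed at random, any $n$ flats miss many of them by about $n^{-1/(d-k)}$. The error is the product of these two quantities.

For $k\ge2$ we do not close the logarithmic gap between Theorems 1 and 2[a]. It is related to the question whether $n$ points can be placed in a square with boundedly many in each strip of width $1/n$; see Carbery (2009) and Demeter and Zhang (2024).

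The next theorem compares a design that does not know $K$ with the best family of flats for that particular $K$.

**Theorem 3.** *Let $0<\gamma\le1$.*

[a] *If $k=d-1$, there is a sequential design such that, for all $K\in\mathcal K$ and $0<\varepsilon\le\rho$,*
$$\Delta(K,\mathcal L_n)\le\gamma\varepsilon\qquad\text{whenever}\quad n\ge C\,N(K,\varepsilon)\log^2(R/\varepsilon).$$
*The constant $C$ is bounded by a polynomial in $d$, $R/\rho$ and $1/\gamma$.*

[b] *If $d=3$ and $k=1$, there is such a design with $\log^3$ in place of $\log^2$.*

For instance, if $\Delta_n(K)=O(n^{-b})$ for some $b>0$, the design in part [a] has error $O((\log^2n/n)^b)$ without being told $b$. On a polytope its error decreases exponentially in $\sqrt n$. By alternating the designs of Theorems 1 and 3 one obtains both guarantees at once.

The restriction on $d$ and $k$ in Theorem 3 is necessary.

**Theorem 4.** *Let $d\ge4$, $k\le d-2$ and $0<\gamma\le1$. For every sequential design and every $\varepsilon\in(0,c]$ there is a $K\in\mathcal K$ such that*
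$$\Delta(K,\mathcal L_n)>\varepsilon\qquad\text{whenever}\quad n\le c\,\varepsilon^{-1/2}N(K,\gamma\varepsilon).$$

Replacing the convex hull by another estimator does not help in the following sense. Suppose that $K\supset B(0,2\rho)$, as is the case in all our examples. The body $K':=\operatorname{conv}(K[\mathcal L_n]\cup B(0,\rho))\in\mathcal K$ yields the same first $n$ observations as $K$, and $d_H(K,K')\ge\min\{\rho,\Delta(K,\mathcal L_n)\}$. Any estimator errs by at least half this amount on $K$ or on $K'$. Hence Theorem 2[a] bounds the minimax error of all deterministic procedures from below. Likewise, a deterministic procedure that guarantees accuracy $\varepsilon/2<\rho/2$ throughout $\mathcal K$ must observe at least $N(K,\varepsilon)$ sections of each such $K$.

## 3. Results for Problem II

In this section $\mathcal F$ consists of linear subspaces. The unknown body is written as the polar set $K^*:=\{y:\langle x,y\rangle\le1\ \forall x\in K\}$, which runs through $\mathcal K(1/R,1/\rho)$ as $K$ runs through $\mathcal K$. Let $h(M,\cdot)$ and $g(M,\cdot)$ denote the support function and the gauge function of $M$. Since $h(K^*,\cdot)=g(K,\cdot)$, the orthogonal projection of $K^*$ onto $L$ and the section $K\cap L$ determine each other. So a sequential design for sections of $K$ is also one for shadows of $K^*$. Put
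$$\tilde K(\mathcal L):=\bigcap_{L\in\mathcal L}(K^*+L^\perp)=K[\mathcal L]^*,\qquad\Delta^*(K,\mathcal L):=d_H(K^*,\tilde K(\mathcal L)),$$
and define $\Delta_n^*$ and $N^*$ accordingly. Theorem 2 of Dümbgen and Walther (1996), applied to the set of unit vectors in $\bigcup\mathcal L$, states that
$$R^{-2}\Delta(K,\mathcal L)\le\Delta^*(K,\mathcal L)\le\frac{\rho^{-2}\Delta(K,\mathcal L)}{(1-\Delta(K,\mathcal L)/\rho)^+}.\tag{1}$$

**Corollary 1.** [a] *There is a sequential design with $\Delta^*(K,\mathcal L_n)\le Cn^{-\alpha}$ for all $K\in\mathcal K$ and $n\ge C$.*

[b] *Theorem 2 holds with $\Delta^*$ in place of $\Delta$. The bound in its part [a] also holds for the volume of $\tilde K(\mathcal L)\setminus K^*$, for all $\mathcal L$ with $\#\mathcal L\le n$.*

[c] *If $k=d-1$, there is a sequential design such that, for all $K\in\mathcal K$ and $0<\varepsilon\le c$, one has $\Delta^*(K,\mathcal L_n)\le\varepsilon$ whenever $n\ge CN^*(K,\varepsilon)\log^2(1/\varepsilon)$. For $d=3$, $k=1$ this holds with $\log^3$.*

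[d] *If $d\ge4$ and $k\le d-2$, Theorem 4 holds with $\Delta^*$, $N^*$ and $\gamma=1$.*

Thus $\alpha$ is also the optimal worst-case exponent for the excess volume in Problem II. For best approximation the two balls can be dispensed with, and we obtain the following extension of the theorems of Dudley and of Bronshtein and Ivanov.

**Corollary 2.** *There is a constant $C_d$, depending only on $d$, with the following property. For $n\ge C_d$, every convex body $M\subset\mathbb R^d$ is within Hausdorff distance $C_d\operatorname{diam}(M)\,n^{-\alpha}$ of the convex hull of $n$ of its sections by $k$-flats, and also of the intersection of the cylinders over $n$ of its $k$-dimensional shadows.*

## 4. Proofs

Throughout, $D:=d-1$ and $m:=d-k$, so that $\alpha=1/m+1/D$. Standard facts on convex bodies can be found in Schneider (1993). For compact convex $P\subset K$ one has $d_H(K,P)=\max_{s\in\Sigma}(h(K,s)-h(P,s))$. Since $h(K,\cdot)\ge\rho$ on $\Sigma$ for $K\in\mathcal K$, it follows that
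$$d_H(K,P)\le\delta<\rho\quad\Longrightarrow\quad(1-\delta/\rho)K\subset P.\tag{2}$$

Theorem 1 rests on two lemmas about a convex function $f:\mathbb R^D\to\mathbb R$ with Lipschitz constant $\Lambda$. In these lemmas the constants depend only on $d$ and $\Lambda$. Let $0<\varepsilon\le\Lambda$, $Q:=[-1,1]^D$ and $\beta:=1/640$. Define $F(x):=f(x)+\varepsilon|x|^2$ and
$$M(x):=\{y\in\mathbb R^D:F(x+y)+F(x-y)-2F(x)\le2\varepsilon\}.$$
This is a symmetric convex body with $B(0,\varepsilon/(2\Lambda))\subset M(x)\subset B(0,1)$. We write $\|\cdot\|_x$ for the corresponding norm. Fix a subgradient $p_x$ of $F$ at $x$, and let $\psi_x(y):=F(x+y)-F(x)-\langle p_x,y\rangle$. This function is convex, non-negative and zero at $0$. Hence
$$\psi_x(y)+\psi_x(-y)\le2\varepsilon\|y\|_x\quad\text{if }\|y\|_x\le1,\quad\text{with equality if }\|y\|_x=1.\tag{3}$$

The sets $x+M(x)$ are a version of Macbeath regions for functions; cf. Bárány and Larman (1988). Part [b] of the first lemma is a summed form of the count of small Macbeath regions in Arya et al. (2019, Theorem 4.2). The idea of pairing each region with a polar region of reciprocal volume is theirs. We give a direct proof.

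**Lemma 1.** [a] *If $\|z\|_x\le1/4$, then $\frac14M(x)\subset M(x+z)\subset2M(x)$.*

[b] *If $x_i\in Q$ and the sets $x_i+\beta M(x_i)$ are pairwise disjoint, then $\sum_i\operatorname{vol}(M(x_i))^{-1}\le C\varepsilon^{-D}$.*

*Proof of Lemma 1.* Write $\psi=\psi_x$. A vector $y$ belongs to $M(x+z)$ if and only if $\psi(z+y)+\psi(z-y)-2\psi(z)\le2\varepsilon$. By (3) this holds when $\|y\|_x\le1/4$. Conversely, if it holds, then by convexity
$$\psi(y/2)+\psi(-y/2)\le\tfrac12\big(\psi(z+y)+\psi(z-y)\big)+\psi(-z)\le\varepsilon+\psi(z)+\psi(-z)\le2\varepsilon.$$
This proves part [a].

For part [b] let $x\in Q$, and consider the closed convex set
$$A:=\{p\in\mathbb R^D:F(x+y)\ge F(x)+\langle p,y\rangle-\varepsilon\ \ \forall y\}.$$
Testing with unit vectors $y$ shows that $A\subset B(0,C)$. We claim that $A-A\supset\varepsilon M(x)^*$. By symmetry and (3), it suffices to show that $h(A-A,y)\ge\varepsilon$ whenever $\|y\|_x=1$ and $\psi(y)\ge\varepsilon$. For such $y$ one has $t\varepsilon\le\psi(ty)+\varepsilon$ for all real $t$. By the Hahn–Banach theorem there is a vector $q$ with $\langle q,y\rangle=\varepsilon$ and $\langle q,\cdot\rangle\le\psi+\varepsilon$. Both $p_x$ and $p_x+q$ lie in $A$, and the claim follows.

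Let $a$ be the centroid of $A$. Minkowski's inclusion $-(A-a)\subset D(A-a)$ gives $A-A\subset d(A-a)$, so $a+(\varepsilon/d)M(x)^*\subset A$. Put
$$W(x):=a+\frac{\varepsilon}{2d}M(x)^*.$$
For $p\in W(x)$ we have $p+\frac\varepsilon{2d}M(x)^*\subset A$. Thus the function $G_p:=F-\langle p,\cdot\rangle$ satisfies
$$G_p(x+y)-G_p(x)\ge\frac\varepsilon{2d}\|y\|_x-\varepsilon\qquad\forall y.$$
In particular $G_p(x)-\varepsilon\le\inf G_p\le G_p(x)$. For $y\in M(x)$ we also get
$$G_p(x+y)-G_p(x)\le2\varepsilon-\big(G_p(x-y)-G_p(x)\big)\le3\varepsilon.$$
Hence the set $T_p:=\{G_p\le\inf G_p+4\varepsilon\}$, which does not depend on $x$, satisfies
$$x+M(x)\subset T_p\subset x+10d\,M(x).$$

Consequently, if $p\in W(x_i)$, then $x_i+\beta M(x_i)$ is a subset of $T_p$ of relative volume at least $(\beta/10d)^D$. These subsets are disjoint, so no point lies in more than $(10d/\beta)^D$ of the sets $W(x_i)\subset B(0,C)$. Therefore $\sum_i\varepsilon^D\operatorname{vol}(M(x_i)^*)\le C$. Finally, John's theorem gives $\operatorname{vol}(M)\operatorname{vol}(M^*)\ge c$ for every symmetric convex body $M\subset\mathbb R^D$. ∎

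**Lemma 2.** *There is a union $S$ of at most $C\varepsilon^{-1/\alpha}$ flats of dimension $k-1$ in $\mathbb R^D$ with the following property. If $f_1,f_2$ are convex on $\mathbb R^D$, differ from $f$ by at most $\varepsilon$ on $2Q$, and coincide on $S$, then $|f_1-f_2|\le\varepsilon/4$ on $Q$.*

*Proof of Lemma 2.* Take a maximal family of points $x_i\in Q$ for which the sets $M_i:=x_i+\beta M(x_i)\subset2Q$ are pairwise disjoint. The family is finite, because all $M(x)$ contain a fixed ball.

We first find flats that meet every $M_i$. Choose a set $I$ of $m$ coordinates uniformly at random, and choose $b$ uniformly in $[-2,2]^I$. Let $\pi_I$ be the coordinate projection. The flat $\{\pi_I=b\}$ has dimension $k-1$. By the inequality of Loomis and Whitney (1949), it meets $M_i$ with probability at least
$$c\max_I\operatorname{vol}_m(\pi_IM_i)\ge c\operatorname{vol}(M_i)^{m/D}.$$
Take $n:=\lceil\varepsilon^{-1/\alpha}\rceil$ independent flats of this kind. Since $e^{-t}\le Ct^{-D/m}$, Lemma 1[b] shows that the expected number of sets $M_i$ missed by all of them is at most
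$$\sum_i\exp\big(-cn\operatorname{vol}(M_i)^{m/D}\big)\le Cn^{-D/m}\sum_i\operatorname{vol}(M_i)^{-1}\le Cn^{-D/m}\varepsilon^{-D}\le Cn.$$
Fix a realization with at most $Cn$ missed sets, and add one flat through each of them. Let $S$ be the union of all these flats.

Now let $x\in Q$. By maximality, $x+\beta M(x)$ meets some $M_i$ in a point $z$. Lemma 1[a] gives $M(x)\subset4M(z)\subset8M(x_i)$, so $\|x-x_i\|_{x_i}\le9\beta$. The two functions
$$y\mapsto\psi_{x_i}(y)+(f_j-f)(x_i+y),\qquad j=1,2,$$
are convex and map $M(x_i)$ into $[-\varepsilon,3\varepsilon]$. On $\frac12M(x_i)$ they therefore have Lipschitz constant $8\varepsilon$ with respect to $\|\cdot\|_{x_i}$. They coincide at a point of $\beta M(x_i)$, since $S$ meets $M_i$. Thus $|f_1(x)-f_2(x)|\le16\varepsilon\cdot10\beta=\varepsilon/4$. ∎

*Proof of Theorem 1.* The design uses linear subspaces only. Call a body in $\mathcal K(\rho/2,R)$ *compatible* if it has the sections observed so far. Put $\Lambda:=4\sqrt d/\rho$ and $\varepsilon_j:=2^{-j}\Lambda$. Gauge functions of compatible bodies have Lipschitz constant $2/\rho\le\Lambda$. The design establishes successively the following statements.

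$(A_j)$ The gauge functions of any two compatible bodies differ by at most $\varepsilon_j$ on $[-2,2]^d$.

Statement $(A_0)$ needs no observation. Given $(A_j)$, select a compatible body $K'$. Identify each of the $2d$ hyperplanes $\{x_i=\pm1\}$ with $\mathbb R^D$, and apply Lemma 2, with $\varepsilon=\varepsilon_j$, to the restriction of $g(K',\cdot)$ to it. Each resulting flat spans a $k$-dimensional linear subspace. Observe the sections by all these subspaces. This determines the gauge function on them. By Lemma 2, the gauge functions of two bodies that are still compatible differ by at most $\varepsilon_j/4$ on the boundary of $[-1,1]^d$. Homogeneity yields $(A_{j+1})$.

Summing a geometric series, we see that $(A_j)$ holds as soon as $n\ge C\varepsilon_j^{-1/\alpha}$. The body $P:=\operatorname{conv}(K[\mathcal L_n]\cup B(0,\rho/2))$ lies between $K[\mathcal L_n]$ and $K$, so it is compatible. Hence $g(P,\cdot)\le1+R\varepsilon_j$ on $K$, and $d_H(K,P)\le R^2\varepsilon_j$. Once $R^2\varepsilon_j<\rho/2$, the function $h(P,\cdot)=\max\{h(K[\mathcal L_n],\cdot),\rho/2\}$ exceeds $\rho/2$ everywhere on $\Sigma$, which forces $P=K[\mathcal L_n]$. This proves the theorem for $n\ge C$. For smaller $n$ use $\Delta(K,\mathcal L_n)\le R$. ∎

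For Theorem 2 we need separated points that cannot be covered by thin neighbourhoods of few flats. Random constructions of this type are familiar from the tube occupancy problem; cf. Carbery (2009). Let $\sigma$ be the uniform distribution on $\Sigma$.

**Lemma 3.** *Let $k\ge2$. There are $c_1,c_2\in(0,1/2]$, depending only on $d$, with the following property. Let $u\in\Sigma$, $0<r\le1$, $n\ge2$, and*
$$\delta:=c_1r\,(n\log(n/r))^{-1/D},\qquad w:=c_2(r^D/n)^{1/m}.$$
*Then there is a set $V\subset\Sigma\cap B(u,2r)$ of at least $c(r/\delta)^D$ points, with mutual distances at least $\delta$, such that for any $n$ flats of dimension $k$, at least half of the points of $V$ have distance greater than $w$ from all of them.*

*Proof of Lemma 3.* Let $y_1,\dots,y_\nu$ be a maximal $3\delta$-separated subset of $\Sigma\cap B(u,r)$. Then $\nu\ge c(r/\delta)^D$, with $c$ independent of $c_1$. Let $V$ consist of independent points $v_i$, uniformly distributed on the disjoint caps $\Sigma\cap B(y_i,\delta)$.

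The projection of $\sigma$ onto an $m$-dimensional subspace has density proportional to $(1-|y|^2)^{(k-2)/2}$ on the unit ball, and this is bounded. Hence $\sigma(\Sigma\cap B(L,2w))\le Cw^m$ for every $k$-flat $L$. So $X_L:=\#(V\cap B(L,2w))$ is a sum of independent indicators with mean
$$\mu\le C\delta^{-D}w^m\le Cc_2^m\,\nu/n.$$
Put $t:=\nu/(2n)$, and fix $c_2$ so small that $\mu\le t/e^2$. Chernoff's inequality gives $\mathbf P\{X_L\ge t\}\le(e\mu/t)^t\le e^{-t}$.

By discretizing a base point in $B(0,2)$ and an orthonormal frame, one obtains at most $(C/w)^{d(k+1)}$ flats $L'$ such that every set $\Sigma\cap B(L,w)$ is contained in one of the sets $B(L',2w)$. The logarithm of their number is at most $C\log(n/r)$, whereas $t\ge cc_1^{-D}\log(n/r)$. For small $c_1$ there is thus a realization with $X_{L'}<t$ for all $L'$. Then any $n$ sets $B(L,w)$ together contain fewer than $\nu/2$ points of $V$. ∎

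*Proof of Theorem 2.* It suffices to treat affine flats. By scaling let $R=2$, so that $\rho\le1/(2d)$. For $V\subset\Sigma$ let $K_V\in\mathcal K$ be the closed convex hull of $V\cup B(0,1/2)$. If $v\in V$ has distance at least $\delta\le2/3$ from all other points of $V$, then
$$\langle v-x,v\rangle\ge(\delta/2)|v-x|\qquad\forall x\in K_V.\tag{4}$$
Indeed, the left side equals $|v-x|^2/2$ for $x\in V$, it is at least $1/2$ for $|x|\le1/2$, and the inequality defines a closed convex set. If, moreover, all flats in $\mathcal L$ have distance greater than $w$ from $v$, then (4) implies
$$h(K_V,s)-h(K_V[\mathcal L],s)\ge\delta w/4\qquad\forall s\in\Sigma\cap B(v,\delta/4).\tag{5}$$

Let $k\ge2$. For part [a] take $V$ from Lemma 3 with $r=1$, and let $K=K_V$. For any family $\mathcal L$ of at most $n$ flats, (5) holds for at least half of the points $v\in V$. The corresponding caps are disjoint and have total measure at least $c$. Hence
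$$\Delta(K,\mathcal L)\ge\int\big(h(K,s)-h(K[\mathcal L],s)\big)\,\sigma(ds)\ge cn^{-\alpha}(\log n)^{-1/D}.\tag{6}$$

For part [b] place points $u_j$ at the angles $1/j$, $j\ge1$, on a great circle. Let $r_j:=cj^{-2}$, with $c$ so small that the balls $B(u_j,3r_j)$ are disjoint. Lemma 3 with $n=2^j$ yields $V_j$, $\delta_j\le r_j$ and $w_j$. Each point of $V_j$ has distance at least $\delta_j$ from the rest of $V:=\bigcup_jV_j$. By (5),
$$\Delta_{2^j}(K_V)\ge\delta_jw_j/4\ge c2^{-j\alpha}j^{-C}\qquad\forall j\ge1.$$
Since $\Delta_n$ is non-increasing in $n$, part [b] follows.

For $k=1$ take $K=B(0,1)$ in both parts. Then $K[\mathcal L]$ is the convex hull of at most $2n$ points of $\Sigma$. Caps of radius $cn^{-1/D}$ around them cover at most half of $\Sigma$. For all other $s$, the identity $1-\langle v,s\rangle=|v-s|^2/2$ shows that the integrand in (6) is at least $cn^{-2/D}$. So (6) holds without the logarithm.

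For part [c] let $v$ be uniformly distributed on $\{1\le|v|\le2\}$ and independent of $\mathcal L$. It lies within $w$ of some flat of $\mathcal L$ with probability at most $Cnw^m$, which is at most $1/2$ for $w=cn^{-1/m}$. By Fubini's theorem the same is true for some fixed $v$. For the body $K=|v|\,K_{\{v/|v|\}}$, inequality (4) with $\delta=2/3$ gives $\Delta(K,\mathcal L)\ge w/3$ on the complementary event. ∎

The main step towards Theorem 3 is the next lemma. It reduces the error of any family of hyperplanes by a prescribed factor, up to a small additive term, at logarithmic cost and without any information about the body.

**Lemma 4.** *Let $0<\eta,\tau\le1$, and let $\mathcal L$ be a finite family of hyperplanes meeting $B(0,R)$. There is a family $\mathcal L'$ of hyperplanes such that*
$$\Delta(K,\mathcal L')\le\eta\,\Delta(K,\mathcal L)+2R\tau\quad\forall K\in\mathcal K,\qquad \#\mathcal L'\le C_0\,\frac{d^{3/2}R}{\rho\eta}\log\Big(\frac R{\rho\tau}\Big)\,\#\mathcal L,$$
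*where $C_0$ is an absolute constant. If all members of $\mathcal L$ contain $0$, so do those of $\mathcal L'$.*

*Proof of Lemma 4.* Put $\kappa:=\eta\rho/(2R\sqrt d)$. Write each $H\in\mathcal L$ as $\{\ell=0\}$, where $\ell(y)=\langle a,y\rangle-b$ with $|a|=1$ and $|b|\le R$. Let $\mathcal L'$ consist of all hyperplanes among the sets
$$\{y:\ y_i=2^jl\kappa\,\ell(y)\},$$
where $H$ runs through $\mathcal L$ and $i,j,l$ are integers with $1\le i\le d$, $1\le2^j\le2R/(\rho\tau)$ and $|l|\le2/\kappa$. The assertions about $\#\mathcal L'$ and about the origin are immediate.

Let $K\in\mathcal K$ with $K[\mathcal L]\ne\emptyset$, and let $s\in\Sigma$. Let $x_0$ maximize $\langle\cdot,s\rangle$ over $K$. The maximum over $K[\mathcal L]$ is attained at an extreme point $v$ of some section $K\cap H$, where $H=\{\ell=0\}\in\mathcal L$. Then $\langle x_0-v,s\rangle\le\Delta(K,\mathcal L)$. Also $v\in\partial K$, so $|v_i|\ge\rho/\sqrt d$ for some $i$.

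One of the two points $x=(1-\tau)x_0\pm\tau\rho a\in K$ satisfies $|\ell(x)|\ge\tau\rho$. Since also $|\ell(x)|\le2R$, there is a $j$ in the above range with $2^{-j}R<|\ell(x)|\le2^{1-j}R$. For $0\le t\le\eta$ the point $y(t):=(x+tv)/(1+t)\in K$ satisfies
$$\langle x_0-y(t),s\rangle\le2R\tau+\eta\,\Delta(K,\mathcal L),\qquad\frac{y(t)_i}{\ell(y(t))}=\frac{x_i+tv_i}{\ell(x)}.$$
As $t$ varies, the last ratio fills a subinterval of $[-2^{j+1},2^{j+1}]$ of length at least $2^j\kappa$. Hence it equals $2^jl\kappa$ for some $t$ and some integer $l$ with $|l|\le2/\kappa$. The corresponding set contains $y(t)$ but not $v$, so it is a hyperplane and belongs to $\mathcal L'$. Thus $y(t)\in K[\mathcal L']$. As $s$ was arbitrary, the lemma follows. ∎

For lines in $\mathbb R^3$ there is a substitute. It combines Euler's formula with a geometric grid of the kind used by Papadimitriou and Yannakakis (2000).

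**Lemma 5.** *Let $d=3$, $k=1$ and $0<\eta,\tau\le1/2$. Suppose that the sections of $K\in\mathcal K$ by $\mathcal L$ have been observed, and that $\Delta:=\Delta(K,\mathcal L)\le\rho/2$. From these data one can select at most $C\eta^{-2}\log^2(1/\tau)\,\#\mathcal L$ further lines through $0$ such that the enlarged family $\mathcal L'$ satisfies $\Delta(K,\mathcal L')\le C(\eta\Delta+\tau)$.*

*Proof of Lemma 5.* The polytope $P:=K[\mathcal L]$ has at most $2\#\mathcal L$ vertices, and by (2) it contains $(1-\Delta/\rho)K\supset\frac12K$. By Euler's formula, $\partial P$ can be divided into at most $4\#\mathcal L$ triangles. For a triangle with vertices $v_1,v_2,v_3$ and $a\in[0,\infty)^3$ let $x(a):=\sum a_iv_i$, so that $g(P,x(a))=\sum a_i$. For each triangle, select the lines through $0$ and $x(b)$ for all $b\in[\tau/2,1]^3$ such that $\max b_i=1$ and each $b_i$ is an integer power of $1+\eta$. Put $P':=K[\mathcal L']$.

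For $M\in\{P',K\}$ the function $\phi_M(a):=\sum a_i-g(M,x(a))$ is non-negative, concave and positively homogeneous. It is therefore non-decreasing in each coordinate. At the selected points, $\phi_{P'}(b)=\phi_K(b)\le3\Delta/\rho$. For $a\in[\tau,1]^3$ with $\max a_i=1$ there is a selected $b$ with $b\le a\le(1+\eta)b$ coordinatewise, and then
$$g(P',x(a))-g(K,x(a))=\phi_K(a)-\phi_{P'}(a)\le(1+\eta)\phi_K(b)-\phi_{P'}(b)\le3\eta\Delta/\rho.$$
Both gauge functions have Lipschitz constant $2/\rho$. So the left side is at most $C(\eta\Delta+\tau)$ for all $a\in[0,1]^3$ with $\max a_i=1$. Every point of $K$ equals $t\,x(a)$ for some triangle, some such $a$ and some $t\in[0,2]$. Thus $g(P',\cdot)\le1+C(\eta\Delta+\tau)$ on $K$, which implies the assertion. ∎

*Proof of Theorem 3.* We alternate refinement with coarsening, a device known from adaptive numerical methods; see Binev et al. (2004). Let $\theta:=\gamma\rho/R$ and $\varepsilon_j:=2^{-j}\rho$. After stage $j$, the convex hull $P_j$ of all observed sections will satisfy
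$$d_H(K,P_j)\le\theta\varepsilon_j.\tag{7}$$

Let $k=d-1$. A single hyperplane through $0$ has error at most $R$. In stage $0$ we apply Lemma 4 to it, with $\eta=\tau=\theta\rho/(3R)$, and observe the resulting sections. This gives (7) for $j=0$.

Suppose that (7) holds. The body $P_j$ is known, so the design can select a smallest family $\mathcal M\subset\mathcal F$ with $\Delta(P_j,\mathcal M)\le2\varepsilon_j$. By minimality, all members of $\mathcal M$ meet $P_j$. We claim that
$$\#\mathcal M\le N(K,\varepsilon_j),\qquad\Delta(K,\mathcal M)\le3\varepsilon_j.\tag{8}$$
The second inequality follows from (7) and $K[\mathcal M]\supset P_j[\mathcal M]$. For the first, let $\Delta(K,\mathcal L)\le\varepsilon_j$ and put $\lambda:=1-\theta\varepsilon_j/\rho$. By (2), $\lambda K\subset P_j$. So the dilated family $\lambda\mathcal L\subset\mathcal F$ satisfies $P_j[\lambda\mathcal L]\supset\lambda\,K[\mathcal L]$. Since $P_j\subset K$, we obtain $\Delta(P_j,\lambda\mathcal L)\le\varepsilon_j+(1-\lambda)R\le2\varepsilon_j$. This proves (8).

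In stage $j+1$ we apply Lemma 4 to $\mathcal M$, with $\eta=\theta/12$ and $\tau=\theta\varepsilon_j/(8R)$, and observe the resulting sections. By (8), this establishes (7) for $j+1$ with at most $C(j+1)N(K,\varepsilon_j)$ observations.

Given $\varepsilon\le\rho$, choose $J\ge0$ with $\varepsilon_{J+1}<\varepsilon\le\varepsilon_J$. After stage $J+1$ the error is at most $\gamma\varepsilon$, and the number of observations is at most
$$C\sum_{j=0}^J(j+1)N(K,\varepsilon_j)\le C\,N(K,\varepsilon)\log^2(R/\varepsilon).$$
By the explicit count in Lemma 4, the constant is bounded by a polynomial in $d$, $R/\rho$ and $1/\gamma$.

For $d=3$, $k=1$, a bounded number of steps of the design in Theorem 1 gives (7) for $j=3$. For $j\ge3$ we have $3\varepsilon_j\le\rho/2$. So we may observe the sections by $\mathcal M$ and apply Lemma 5 with $\eta=c$ and $\tau=c\varepsilon_j$, where $c$ is small enough to give (7) for $j+1$. Stage $j+1$ now costs at most $C(j+1)^2N(K,\varepsilon_j)$ observations, and part [b] follows by summation. ∎

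*Proof of Theorem 4.* Again let $R=2$. Put $q:=\max\{k,2\}\le d-2$, and write points of $\mathbb R^d$ as
$$x=(z_1,z_2,t,y)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{q-2}\times\mathbb R^{d-q-2}.$$
With $r(x):=|z_1|+|z_2|$ and $\nu(x):=(r(x)^2+|t|^2)^{1/2}$, define the norm $g_0(x):=\nu(x)+\sum_i|y_i|$. It satisfies $|x|\le g_0(x)\le\sqrt d\,|x|$. Its unit ball $K_0$ is the convex hull of the unit vectors on the $y$-axes and the Euclidean unit balls of the $q$-dimensional subspaces $E_1:=\{z_2=0,y=0\}$ and $E_2:=\{z_1=0,y=0\}$. Let $\pi_i$ be the orthogonal projection onto $E_i$, and let $\Pi:=(\pi_1+\pi_2)/2$.

We hide a small bump at a random point of $\partial K_0$. Let $\omega_1,\omega_2$ be uniform on the unit circle and $T$ uniform on the ball of radius $1/2$ in $\mathbb R^{q-2}$, all independent. Put $a:=(1-|T|^2)^{1/2}$ and
$$p_1:=(a\omega_1,0,T,0),\qquad p_2:=(0,a\omega_2,T,0),\qquad p:=(p_1+p_2)/2.$$
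Then $g_0(p)=1$, and $p$ lies in any given ball of radius $\delta$ with probability at most $C\delta^q$. With $\tau:=2\sqrt d\,\varepsilon\le1$ let
$$K_p:=\operatorname{conv}(K_0\cup\{(1+\tau)p\})\in\mathcal K.$$
We have $d_H(K_p,K_0)\ge\tau/\sqrt d=2\varepsilon$. If $k\ge2$, then $K_p$ is the convex hull of at most $d$ sections by linear subspaces. If $k=1$, the two discs are approximated within $\gamma\varepsilon$ by the convex hull of $C\varepsilon^{-1/2}$ diameters. In both cases
$$N(K_p,\gamma\varepsilon)\le C\varepsilon^{-(q-k)/2}.\tag{9}$$

Say that a $k$-flat $L$ *detects* $p$ if it contains a point $x\in K_p\setminus K_0$. We shall prove that, for every fixed $L$,
$$\mathbf P\{L\text{ detects }p\}\le C\varepsilon^{(q-k+1)/2}.\tag{10}$$
First note that
$$x\in K_p\setminus K_0,\quad s\in K_0^*,\quad\langle s,x\rangle\ge1\qquad\Longrightarrow\qquad|p-\Pi s|\le2\sqrt\tau.\tag{11}$$
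Indeed, $x$ is a convex combination of a point of $K_0$ and of $(1+\tau)p$, with positive weight on the latter. So $\langle s,p\rangle\ge1/(1+\tau)\ge1-\tau$. Since $|\pi_is|\le1=|p_i|$, it follows that $\langle s,p_i\rangle\ge1-2\tau$ and $|p_i-\pi_is|^2\le4\tau$ for $i=1,2$.

If $L$ misses the interior of $K_0$, there is one $s\in K_0^*$ with $\langle s,\cdot\rangle\ge1$ on all of $L$, and (10) follows from (11).

Otherwise $L$ contains an interior point $x_0$ of $K_0$. With the convention $0/0=0$, define the semialgebraic map
$$s(x):=\Big(\frac{r(x)z_1}{\nu(x)|z_1|},\ \frac{r(x)z_2}{\nu(x)|z_2|},\ \frac t{\nu(x)},\ (\operatorname{sign}y_i)_i\Big).$$
It satisfies $s(x)\in K_0^*$ and $\langle s(x),x\rangle=g_0(x)$. If $x\in L\cap K_p\setminus K_0$, the segment from $x_0$ to $x$ crosses $\partial K_0$ at a point $x'$, and $\langle s(x'),x\rangle\ge1$. By (11), $p$ then lies within $2\sqrt\tau$ of
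$$\Gamma:=\Pi\,s(L\cap\partial K_0)\subset B(0,1).$$
The set $\Gamma$ is semialgebraic of dimension at most $k-1$. By the Tarski–Seidenberg theorem, the number and degrees of its defining polynomials are bounded in terms of $d$. Such a set can be covered by $C\delta^{-(k-1)}$ balls of radius $\delta$, for each $\delta\le1$; see Yomdin and Comte (2004, Chapter 5). Taking $\delta=\sqrt\tau$ gives (10).

Now run the design on $K_0$ for $n_0:=\lfloor c\varepsilon^{-(q-k+1)/2}\rfloor$ steps. By (10), for small $c$ some $p$ is detected by none of the selected flats. On $K_p$ the design therefore selects the same flats and sees the same sections. Hence $K_p[\mathcal L_n]\subset K_0$ and $\Delta(K_p,\mathcal L_n)\ge2\varepsilon$ for all $n\le n_0$. Comparison of $n_0$ with (9) completes the proof. ∎

*Proof of Corollary 1.* Part [a] and the first assertion of [b] follow from (1) and Theorems 1 and 2. In polar coordinates, the volume of $\tilde K(\mathcal L)\setminus K^*$ equals
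$$\operatorname{vol}(B(0,1))\int\big(h(K[\mathcal L],s)^{-d}-h(K,s)^{-d}\big)\,\sigma(ds).$$
This is at least a constant times the integral in (6), which proves the rest of [b].

For [c] and [d] let $\gamma:=\rho^2/(2R^2)$ and $\varepsilon\le\rho/R^2$. By (1),
$$\Delta(K,\mathcal L)\le\gamma R^2\varepsilon\ \Longrightarrow\ \Delta^*(K,\mathcal L)\le\varepsilon\ \Longrightarrow\ \Delta(K,\mathcal L)\le R^2\varepsilon.$$
In particular $N(K,R^2\varepsilon)\le N^*(K,\varepsilon)\le N(K,\gamma R^2\varepsilon)$. Now apply Theorems 3 and 4 with this $\gamma$ and with $R^2\varepsilon$ in place of $\varepsilon$. ∎

*Proof of Corollary 2.* By John's theorem, $M=z+AM'$ with $M'\in\mathcal K(1,4d)$ and an invertible linear map $A$ of norm at most $\operatorname{diam}(M)/2$. Apply Theorem 1 with $K=M'$ and Corollary 1[a] with $K^*=M'$. The map $x\mapsto z+Ax$ takes sections of $M'$ to sections of $M$. It takes the cylinder $M'+L^\perp$ to $M+A(L^\perp)$, which is the cylinder over the shadow of $M$ on $(A(L^\perp))^\perp$. It multiplies Hausdorff distances by at most $\operatorname{diam}(M)/2$. ∎
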